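\documentclass[a4paper,11pt,numbers]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newdefinition{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{A Pigeonhole Proof of Finite Convergence for the Cutting Surface Algorithm in Stochastic Fair Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fair allocation of resources under uncertain requirements leads to max-min problems over sets of distributions. Lei, Singla and Mehrotra solve their sampled approximation distributionally robust (SA-DR) model with a cutting surface algorithm, and their main theorem asserts that it stops with an $\epsilon$-optimal allocation. We give a short self-contained proof. Termination follows from the pigeonhole principle, applied to the vector of scenario slacks, and one chain of inequalities. No compactness, continuity, Lipschitz estimate or limit is needed. We also obtain an explicit iteration bound and an extension to fairness functions that are unbounded below. The distributions in the master problem can be read as fixed or as varying with the allocation, and the proof covers both readings. Under the second, the master problem is equivalent to the SA-DR model, as the original theorem presupposes. Under the first, a three-scenario example shows that this equivalence can fail, and the optimality claim with it.
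\end{abstract}

\end{frontmatter}

\section{Introduction}

A cloud provider must often divide processors and memory among users before it knows what their jobs will consume. For known requirements, Ghodsi et al.\ \cite{Ghodsi11} measure fairness through dominant shares, and Joe-Wong et al.\ \cite{Joe13} combine fairness and efficiency in one function of these shares. Lei, Singla and Mehrotra \cite{LSM} maximize the worst-case expectation of that function, given moment bounds and chance constraints. Restricting the distributions to finitely many scenarios gives their sampled approximation distributionally robust (SA-DR) model. The one theorem in the body of their paper, \cite[Theorem 1]{LSM}, asserts that a cutting surface algorithm solves this model to accuracy $\epsilon$ in finitely many iterations. Its proof refers to the exchange method \cite[Theorem 7.2]{HK93} for termination, and obtains the accuracy from a sequence of auxiliary maximization problems. This paper proves both parts directly.

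Several arguments for the convergence of such algorithms are known. They share an observation that goes back to Cheney and Goldstein \cite{CG59} and Kelley \cite{Kelley60}: a cut violated by one iterate is satisfied by every later one, so the iterates cannot nearly repeat. They differ in how a near repetition is found.

The subsequence argument of \cite{BF76,HK93} uses compactness and continuity. Luo and Mehrotra \cite{LM19} adapt it to inexact separation, and the algorithm of \cite{LSM} is modeled on theirs. The packing argument of Mutapcic and Boyd \cite[Section 5.2]{MB09}, used recently in \cite{KvP26}, takes a Lipschitz constant, places disjoint balls around the decisions, and compares volumes. The rounding argument of Bienstock and Sisson \cite[Theorem 2.8]{BS26}, given for a softmax cutting-plane method, is the closest to ours. It rounds the weights of each cut and the adversary's parameter to finite sets, waits for a repetition, and then estimates the effect of the rounding on the cut. Also related is \cite[Proposition 2]{GPU26}, which passes to a subsequence and compares affine Benders cuts at the finitely many vertices of a polytope of decisions.

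In the SA-DR model, the admissible distributions depend on the allocation. Other decision-dependent ambiguity sets are treated in \cite{LM20,RM26} by dualizing the inner problem. We use only the fact that finitely many different sets occur.

\subsection{Contributions}

The subsequence, packing and rounding arguments first find two close decisions or two close weight vectors. They must then convert this closeness into closeness of constraint values. We remove the conversion step by applying the pigeonhole principle to the \emph{scenario slacks} $a_t^\omega=F(x_t,\xi^\omega)-\lambda_t$, where $(x_t,\lambda_t)$ is the $t$th master solution. Every cut is an average of these numbers. If the cut $p_s$ from iteration $s$ is in force at iteration $t$, and no slack has risen by more than $\epsilon/2$, then
\[
0\;\le\; p_s\cdot a_t\;\le\; p_s\cdot a_s+\epsilon/2\;<\;0 .
\]
This contradiction is the only estimate in the termination proof. The no-repetition principle is classical; the simplification is the choice of the quantity to which it is applied.

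The argument needs no structure on the set of allocations and gives an explicit iteration bound (Theorem~\ref{thm:main}). It also extends to fairness functions bounded only from above and to inexact master solutions (Proposition~\ref{prop:onesided}).

One point in \cite{LSM} needs a correction. The last assertion of the theorem rests on the statement that the master problem is equivalent to the SA-DR model. This is true if each distribution constrains only the allocations for which it is admissible. It can be false if each distribution constrains all allocations, as in the printed pseudocode, and the last assertion then fails too (Proposition~\ref{prop:example}). We prove every assertion for the former version. For the printed version we prove termination, $\epsilon$-feasibility and the bound on the master value as stated, and the last assertion under the equivalence that \cite{LSM} uses.

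Section~\ref{sec:model} recalls the model. Section~\ref{sec:algorithm} states the algorithm and its guarantees, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} contains closing remarks. The proofs are in the appendices and rely on none of the cited results.

\section{The SA-DR Model}\label{sec:model}

There are $d$ users, $m$ resources with capacities $c_i>0$, and $N$ scenarios $\xi^\omega=(r_{ij}^\omega)$. In scenario $\omega$, one job of user $j$ needs $r_{ij}^\omega$ units of resource $i$. Put $\mu_j^\omega=\max_i r_{ij}^\omega/c_i$. An allocation $x$ gives $x_j$ jobs to user $j$, and its value in scenario $\omega$ is
\begin{equation}\label{eq:F}
F(x,\xi^\omega)=\operatorname{sign}(1-\beta)
\Bigg(\sum_{j=1}^d\bigg(\frac{\mu_j^\omega x_j}{\sum_{k}\mu_k^\omega x_k}\bigg)^{1-\beta}\Bigg)^{1/\beta}
\Bigg(\sum_{j=1}^d\mu_j^\omega x_j\Bigg)^{\gamma}.
\end{equation}
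Here $\beta$ is the fairness coefficient and $\gamma$ is the efficiency coefficient. Allocations range over a nonempty set $\cX$ on which $F$ is real-valued. We write
\[
f(x)=\big(F(x,\xi^1),\dots,F(x,\xi^N)\big)\in\mathbb{R}^N,
\]
so that $p\cdot f(x)$ is the expected value under a probability vector $p$. Inequalities between vectors are coordinatewise, and $\one=(1,\dots,1)$.

\medskip
\noindent\textbf{\textit{Ambiguity Set and Chance Constraints.}}
Let $\cP$ be the set of probability vectors $p\in\mathbb{R}^N$ such that, for all $i$ and $j$,
\[
\underline u_{ij}\le\sum_\omega p^\omega r_{ij}^\omega\le\bar u_{ij},
\qquad
\sum_\omega p^\omega (r_{ij}^\omega)^2-\Big(\sum_\omega p^\omega r_{ij}^\omega\Big)^2\le\bar\sigma_{ij}^2 .
\]
Set $z_i^\omega(x)=1$ if $\sum_j r_{ij}^\omega x_j\le c_i$, and $z_i^\omega(x)=0$ otherwise. For a chance probability $\theta$, define
\[
\cX'(p)=\Big\{x\in\cX \;\Big|\; \sum_\omega p^\omega z_i^\omega(x)\ge\theta\ \ \forall i\Big\},
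\qquad
\cP(x)=\{p\in\cP\mid x\in\cX'(p)\}.
\]
The set $\cP(x)$ is determined by the binary array $z(x)$, so it takes at most $2^{mN}$ different values. As in \cite{LSM}, we take $\cP(x)$ to be nonempty; any allocation for which it is empty is infeasible and is removed from $\cX$. The SA-DR model is
\begin{equation}\label{eq:sadr}
v=\sup_{x\in\cX}q(x),\qquad q(x)=\min_{p\in\cP(x)}p\cdot f(x).
\end{equation}
In the notation of \cite{LSM}, our $N$, $\cP$, $q$ and $v$ are $|\Omega|$, $\cP^{|\Omega|}$, $q^{|\Omega|}$ and $\hat v^{|\Omega|}$.

\section{The Cutting Surface Algorithm}\label{sec:algorithm}

Let $B$ be an upper bound for $F$. Given nonempty sets $\cQ(x)\subseteq\cP$ for $x\in\cX$, the master problem is
\begin{equation}\label{eq:master}
V=\sup_{x\in\cX,\ \lambda\le B}\big\{\lambda \;\big|\; p\cdot f(x)\ge\lambda\ \text{ and }\ x\in\cX'(p)\quad\forall p\in\cQ(x)\big\}.
\end{equation}
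The bound $\lambda\le B$ is redundant as soon as one cut $p\cdot f(x)\ge\lambda$ is imposed. We include it because the algorithm starts with no cuts.

In \cite{LSM}, the constraints are indexed by the feasible set $\bar\cP$ of the inner problem in \eqref{eq:sadr}. That set is defined at a given allocation and is afterwards handled as a constant. There are therefore two readings, and \eqref{eq:master} contains both.

\medskip
\noindent\textbf{\textit{Fixed Reading.}}
Here $\cQ(x)=\bar\cP$ for all $x$, with $\bar\cP$ any nonempty subset of $\cP$. Then \eqref{eq:master} is the master problem as printed. It is linked to the SA-DR model in \cite{LSM} by taking $V=v$ and $\bar\cP=\cP(\hat x)$, where $\hat x$ is the returned allocation.

\medskip
\noindent\textbf{\textit{Coupled Reading.}}
Here $\cQ(x)=\cP(x)$. The condition $x\in\cX'(p)$ is then automatic, and the constraints of \eqref{eq:master} say exactly that $\lambda\le q(x)$. Hence $V=v$.

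\medskip
We use the notions of accuracy from \cite[Definition 4]{LSM}.

\begin{definition}
\textit{A pair $(x,\lambda)$ with $x\in\cX$ is $\epsilon$-feasible for \eqref{eq:master} if $p\cdot f(x)\ge\lambda-\epsilon$ for all $p\in\cQ(x)$. An allocation $x\in\cX$ is $\epsilon$-optimal for \eqref{eq:sadr} if $q(x)\ge v-\epsilon$.}
\end{definition}

\begin{algorithm}[ht]
\caption{The cutting surface algorithm of \cite{LSM}, for either reading}\label{alg}
\textbf{Initialize:} $\cC_0=\emptyset$, $t=0$.\\
\textbf{Step 1:} Obtain an optimal solution $(x_t,\lambda_t)$ of \eqref{eq:master} with $\cQ(x)$ replaced by $\cC_t\cap\cQ(x)$.\\
\textbf{Step 2:} Obtain $p_t\in\cQ(x_t)$ such that
\begin{equation}\label{eq:oracle}
p\cdot f(x_t)\ge p_t\cdot f(x_t)-\epsilon/2\qquad\forall p\in\cQ(x_t).
\end{equation}
If $p_t\cdot f(x_t)\ge\lambda_t-\epsilon/2$, return $(\hat x,\hat\lambda)=(x_t,\lambda_t)$. If not, set $\cC_{t+1}=\cC_t\cup\{p_t\}$, increase $t$ by one, and repeat from Step 1.
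\end{algorithm}

The pseudocode in \cite{LSM} lets Step 2 search all of $\cP$, while the proof there takes the stored distributions to lie in $\bar\cP$. Our proof covers this variant: an $\epsilon/2$-minimizer over $\cP$ satisfies \eqref{eq:oracle}, and we use $p_t\in\cQ(x_t)$ only for stored distributions.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $A<B$. Suppose that $A\le F(x,\xi^\omega)\le B$ for all $x\in\cX$ and all $\omega$, and that oracles for Steps 1 and 2 are available. Let $L$ be the number of different sets $\cQ(x)$, so that $L=1$ in the fixed reading and $L\le2^{mN}$ in the coupled reading.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} stops after at most $L\lceil 4(B-A)/\epsilon\rceil^N$ iterations.
\item[(b)] The output $(\hat x,\hat\lambda)$ is $\epsilon$-feasible for the master problem \eqref{eq:master}, and $\hat\lambda\ge V$.
\item[(c)] In the coupled reading, $\hat x$ is $\epsilon$-optimal for the SA-DR model \eqref{eq:sadr}. The same holds in the fixed reading whenever $V=v$ and $\cP(\hat x)\subseteq\bar\cP$.
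\end{enumerate}
\end{theorem}

The proof is in \ref{app:main}. Compared with \cite[Theorem 1]{LSM}, compactness of $\cX$ is dropped, the number of iterations is bounded explicitly, and $\hat\lambda\ge V$ replaces $\hat\lambda\ge V-\epsilon$.

\medskip
\noindent\textbf{\textit{Weaker Hypotheses.}}
Two hypotheses inherited from \cite{LSM} can be restrictive. First, for $\beta>1$ and $\gamma=(1-\beta)/\beta$, the setting of the experiments in \cite{LSM}, formula \eqref{eq:F} becomes
\[
F(x,\xi^\omega)=-\Big(\sum_j(\mu_j^\omega x_j)^{1-\beta}\Big)^{1/\beta}.
\]
This is negative, but it is unbounded below on a set such as $\cX=(0,1]^d$. Second, the supremum in Step 1 need not be attained. In the coupled reading, for instance, a cut can cease to apply as soon as a capacity is strictly exceeded. The next result, proved in \ref{app:onesided}, removes both restrictions.

\begin{proposition}\label{prop:onesided}
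Let $\epsilon>0$ and $\eta\ge0$. In either reading, assume only that $F\le B$ and $V>-\infty$. Let Step 1 return any feasible solution of its problem with $\lambda_t\ge V-\eta$, such as an $\eta$-optimal one. Then Algorithm~\ref{alg} stops with an $\epsilon$-feasible pair satisfying $\hat\lambda\ge V-\eta$. Under the conditions of Theorem~\ref{thm:main}(c), $\hat x$ is $(\epsilon+\eta)$-optimal for \eqref{eq:sadr}.
\end{proposition}

In the coupled reading with $\beta>1$, both assumptions hold automatically, with $B=0$.

\section{An Example Separating the Two Readings}\label{sec:example}

We now show that the condition on the fixed reading in Theorem~\ref{thm:main}(c) cannot be omitted. Take one user, one resource and three scenarios, with
\begin{equation}\label{eq:instance}
\begin{gathered}
(r^1,r^2,r^3)=(1,4,9),\qquad c=36,\qquad \underline u=\bar u=4,\qquad \bar\sigma^2=15,\\
\cX=[4,9],\qquad\theta=1,\qquad\beta=2,\qquad\gamma=-1/2,\qquad B=0 .
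\end{gathered}
\end{equation}
The set $\cX$ is compact, and $F$ is bounded and continuous on it.

\begin{proposition}\label{prop:example}
Consider the instance \eqref{eq:instance} with exact oracles and $0<\epsilon<5/4$. Its optimal value is $v=q(9)=-1$. In the fixed reading with $\bar\cP=\cP$, Algorithm~\ref{alg} returns $\hat x=4$ for every choice of $x_0$, and $q(4)=-9/4<v-\epsilon$. From $x_0=4$, the same output results if Step 2 searches only $\cP(x_t)$ but Step 1 still imposes the stored constraints on all allocations.
\end{proposition}

The calculation is in \ref{app:example}. In the SA-DR model, a distribution that violates the chance constraint at $x$ is excluded from the inner minimum. In the fixed reading, it excludes $x$ instead, and so it can cut off the optimum.

\section{Conclusions}\label{sec:conclusion}

Finite convergence of the cutting surface algorithm comes from two features of the SA-DR model: every cut is an average over the same $N$ scenarios, and only finitely many sets of admissible distributions occur. The form of the fairness function and of the moment constraints plays no role. To guarantee $\epsilon$-optimality for the SA-DR model itself, a stored cut should be imposed only at allocations for which its distribution is admissible.

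Our iteration bound is exponential in $N$ and counts oracle calls only. We do not claim that it is sharp, and the structure of \eqref{eq:F} may allow a much smaller one.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:main}.}}
(a) Put $a_t=f(x_t)-\lambda_t\one$. By optimality, $\lambda_t$ equals $B$ or one of the averages $p\cdot f(x_t)$, so $\lambda_t\in[A,B]$. Each coordinate of $a_t$ thus lies in $[A-B,B-A]$. Partition this interval into $K=\lceil4(B-A)/\epsilon\rceil$ intervals of length at most $\epsilon/2$. Label iteration $t$ by the set $\cQ(x_t)$ and the list of the intervals containing $a_t^1,\dots,a_t^N$.

Suppose that iterations $s<t$ have the same label. Then
\begin{equation}\label{eq:pair}
\cQ(x_t)=\cQ(x_s)\qquad\text{and}\qquad a_t\le a_s+(\epsilon/2)\one,
\end{equation}
and therefore
\begin{equation}\label{eq:key}
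0\;\le\;p_s\cdot a_t\;\le\;p_s\cdot a_s+\epsilon/2\;<\;0 .
\end{equation}
The first inequality is the constraint of Step 1 for $p_s\in\cC_t\cap\cQ(x_t)$. The second holds because $p_s$ is a probability vector, and the third because iteration $s$ did not stop. This contradiction shows that no label repeats, so there are at most $LK^N$ iterations.

(b) Step 1 solves a relaxation of \eqref{eq:master}, so $\hat\lambda\ge V$. At the last iteration $t$, inequality \eqref{eq:oracle} and the stopping test give, as in \cite{LSM},
\begin{equation}\label{eq:accuracy}
p\cdot f(\hat x)\;\ge\;p_t\cdot f(\hat x)-\epsilon/2\;\ge\;\hat\lambda-\epsilon\qquad\forall p\in\cQ(\hat x).
\end{equation}

(c) In both cases $\cP(\hat x)\subseteq\cQ(\hat x)$ and $V=v$. Taking the minimum in \eqref{eq:accuracy} over $p\in\cP(\hat x)$ gives $q(\hat x)\ge\hat\lambda-\epsilon\ge v-\epsilon$.
\hfill$\square$

\section{Proof under the Weaker Hypotheses}\label{app:onesided}

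\noindent\textbf{\textit{Proof of Proposition~\ref{prop:onesided}.}}
The passage from \eqref{eq:pair} to \eqref{eq:key} used neither a bound on $F$ nor optimality in Step 1. For termination it is therefore enough to find, in any infinite run, a pair $s<t$ satisfying \eqref{eq:pair}. This is a real-variable form of Dickson's lemma \cite{Dickson13}, which we prove directly.

We have $a_t\le(B-V+\eta)\one$. Pass to a subsequence on which $\cQ(x_t)$ is constant and each $a_t^\omega$ tends to a limit $\ell^\omega\in[-\infty,\infty)$. Fix $s$ in this subsequence so large that $\ell^\omega<a_s^\omega+\epsilon/2$ for all $\omega$; a coordinate with $\ell^\omega=-\infty$ imposes no condition. Every sufficiently large $t$ in the subsequence then satisfies \eqref{eq:pair}.

Hence the algorithm stops, and \eqref{eq:accuracy} holds as before. Under the conditions of Theorem~\ref{thm:main}(c), it gives $q(\hat x)\ge\hat\lambda-\epsilon\ge v-\eta-\epsilon$.
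\hfill$\square$

\section{Verification of the Example}\label{app:example}

\noindent\textbf{\textit{Proof of Proposition~\ref{prop:example}.}}
Formula \eqref{eq:F} gives $f(x)=-(6,3,2)/\sqrt x$. The distributions with mean $4$ are
\[
p(w)=(5w/8,\;1-w,\;3w/8),\qquad 0\le w\le1 .
\]
The variance under $p(w)$ is $15w$, so all of them belong to $\cP$. Moreover,
\begin{equation}\label{eq:payoff}
p(w)\cdot f(x)=-\frac{3+3w/2}{\sqrt x}.
\end{equation}
The first two scenarios respect the capacity throughout $\cX$, and the third does so only at $x=4$. Thus $\cP(4)=\cP$, and $\cP(x)=\{p(0)\}$ for $x>4$. It follows that $q(4)=-9/4$ and $q(x)=-3/\sqrt x$ for $x>4$, so $v=q(9)=-1$.

In the fixed reading, $\lambda_0=0$. By \eqref{eq:payoff}, Step 2 returns $p(1)$ whatever $x_0$ is. Since $p(1)\cdot f(x_0)\le-3/2<-\epsilon/2$, this distribution is stored. Now $\cX'(p(1))=\{4\}$, which forces $(x_1,\lambda_1)=(4,-9/4)$. Step 2 returns $p(1)$ again, and the algorithm stops. If $x_0=4$, both iterations take place at $x=4$, where $\cP(4)=\cP$. Restricting Step 2 to $\cP(x_t)$ then changes nothing.
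\hfill$\square$

\end{document}
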